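# How to Count Customers Who Arrive in Batches: Short Proofs of Two Staffing Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daw, Hampshire, and Pender showed that when batch sizes and staffing grow in proportion, the scaled first-come-first-served $G_t^{B(n)}/GI/cn$ queue converges in distribution, at each time, to a storage process. We give a short, self-contained proof of this theorem in its full generality. The proof rests on a deterministic inequality, which holds because customers begin service in order. The only law of large numbers it needs is the classical Glivenko–Cantelli theorem. It uses no martingales, no preliminary infinite server limit, and no induction over arrivals. Under a natural coupling, it gives almost sure convergence uniformly on bounded time intervals. We also give a short proof, with an explicit error bound, of the same authors' second main result, the batch-and-rate limit for the stationary Markovian queue with constant batch size.

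## 1. Introduction

*First come, first served.* This rule says who goes next, but it also says a great deal about how a large service system behaves. The time at which a customer reaches a server depends on the earlier service durations in a complicated way. Whatever that dependence is, though, the start times form a nondecreasing sequence. We show that this monotonicity is enough to average out the service durations.

Our subject is the main theorem of Daw, Hampshire, and Pender (2019), henceforth DHP. Suppose that batches of order $n$ arrive at a station with $cn$ servers. Their Theorem 2 says that the number in system, divided by $n$, converges to a storage process that jumps at each arrival and drains deterministically in between. The limit is random, and so a manager facing large batches needs safety staffing proportional to the batch size.

The original proof first obtains an infinite server limit from generating functions. It then corrects for each customer's wait and removes the resulting errors by a martingale law of large numbers. Finally, it identifies the limit by induction over the arrival epochs, using a uniqueness result of Reed (2009). Our proof counts departures on a single sample path and applies one contraction.

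### 1.1. Contributions and Organization

DHP name two main results, and we reprove both.

i) *Large batches.* **A deterministic inequality bounds the distance between the queue and the storage process** (Proposition 1). Service durations enter it only through empirical distribution functions, so the large batch limit follows from the Glivenko–Cantelli theorem (Theorem 1). Arrival epochs may follow any locally finite point process, and the positive service durations may have atoms or infinite mean. The same proof allows durations that are stationary and ergodic within each batch (Corollary 1).

ii) *Large batches at large rates.* For the stable Markovian queue with constant batch size, **two test functions in the balance equations give the exceedance probability up to an explicit error** (Theorem 2). This yields DHP's Theorem 4 (Corollary 2) without matrix products or a central limit theorem.

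Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat the two regimes, and Section 6 concludes. Complete proofs are in the appendix. The whole proof of the main theorem is Appendix A.

## 2. Context and Literature Review

### 2.1. Many-Server Fluid Limits

The closest methodological predecessors are Reed (2009) and Puhalskii and Reed (2010). Reed derived the nonlinear convolution equation that defines the limit here, and proved a fluid limit for arrival processes with continuous limits. Theorem 2.1 of Puhalskii and Reed allows a discontinuous deterministic arrival limit. After coupling the batch sizes and conditioning on the arrivals, it therefore gives a second proof of the large batch limit. Both papers build on the martingale techniques of Krichagina and Puhalskii (1997), and both analyze the convolution equation separately.

We invoke none of these results, but our bookkeeping is theirs. Equation (5) below is the flow balance (2.2a) of Puhalskii and Reed, and (6) is a form of Reed's Proposition 2.1. Our contribution is to pass from (5) to (6) by a short deterministic estimate.

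Another approach tracks measure-valued states. Kaspi and Ramanan (2011) do this for service distributions with a density. Zhang (2013) does so for queues with abandonment, and already uses Glivenko–Cantelli estimates within that analysis.

Two of our devices are classical. Lemma 1 is a bracketing argument for monotone sets, in the tradition of Blum (1955) and DeHardt (1971). The exponentially weighted norm in the contraction is due to Bielecki (1956).

### 2.2. Batch Scalings and Steady-State Approximations

Batch scaling limits for Markovian infinite server queues appear in de Graaf et al. (2017) and Daw and Pender (2019). Daw, Fralix, and Pender (2020) obtain almost sure batch scaling limits, again with infinitely many servers.

The limiting probability in Section 5 is that of Halfin and Whitt (1981). Our derivation is an instance of Stein's method, which Braverman, Dai, and Feng (2016) used to bound steady-state errors for the Erlang-C model with individual arrivals. The coupling we use adapts the zero-bias transformation of Goldstein and Reinert (1997). For heavy-tailed batches with abandonment, Jin et al. (2026) obtain steady-state error bounds by semigroup methods.

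## 3. Model and Preliminaries

Batches arrive at epochs $0\le A_1\le A_2\le\cdots$, and $N_t=\#\{i:A_i\le t\}$ is finite for every $t$. In the $n$th system the batch sizes $B_i(n)$ are i.i.d. positive integers with $B_1(n)/n\Rightarrow M_1$. We let $M_1,M_2,\dots$ be i.i.d. and independent of the epochs.

There are $c_n$ servers, where $c_n/n\to c\in(0,\infty)$. DHP take $c_n=cn$ with $c>1$. Service is first-come-first-served, waiting space is unlimited, and no server idles while a customer waits. Service durations are positive and i.i.d. with distribution function $G$, and $\bar G=1-G$.

Just before time zero there is a known number $Q_{0-}(n)$ of customers, with $Q_{0-}(n)/n\to\psi_{0-}<\infty$. Of these, $Q_{0-}(n)\wedge c_n$ are in service, and their remaining durations are i.i.d. with tail function $\bar G_0$. As usual, the epochs, batch sizes, durations, and remaining durations are mutually independent.

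Let $Q_t(n)$ be the number of customers in the system at time $t$, whether waiting or in service. The *storage process* is the locally bounded Borel solution of

$$
\psi_t=(\psi_{0-}\wedge c)\bar G_0(t)+(\psi_{0-}-c)^+\bar G(t)+\sum_{i=1}^{N_t}M_i\bar G(t-A_i)+\int_{[0,t]}(\psi_{t-s}-c)^+\,\mathrm dG(s). \tag{1}
$$

Existence and uniqueness are proved below. We write $\|f\|_T=\sup_{0\le t\le T}|f(t)|$.

## 4. Large Batches: From Ordered Starts to Storage Processes

### 4.1. Scaffolding from the Order of Service

Set aside the customers initially in service, and number the rest in the order in which they begin service. If customer $k$ starts at time $\tau_k$ and has duration $S_k$, she has left by time $t$ exactly when $S_k\le t-\tau_k$. We would like to replace the indicator of this event by $G(t-\tau_k)$.

The difficulty is that the thresholds $t-\tau_k$ depend on the durations. However, they are nonincreasing in $k$, and we can handle all nonincreasing thresholds at once. Define the *discrepancy* of real numbers $S_1,\dots,S_K$ by

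$$
D=\max_J\ \sup_{x\in\mathbb R}\ \Big|\sum_{k\in J}\big(\mathbf 1\{S_k\le x\}-G(x)\big)\Big|,
$$

where $J$ ranges over the sets of consecutive indices in $\{1,\dots,K\}$. Note that $0\le D\le K$.

**Lemma 1.** *If $S_1,\dots,S_K$ have discrepancy $D$, then for all real $u_1\ge\cdots\ge u_K$,*

$$
\Big|\sum_{k=1}^K\big(\mathbf 1\{S_k\le u_k\}-G(u_k)\big)\Big|\le3\sqrt{KD}.
$$

The reason is that a monotone sequence in $[0,1]$ splits into a few runs on which it is nearly constant. Nothing in the lemma is random, so it does not matter how the thresholds were produced.

### 4.2. The Multi-Server Limit

Let $R_t(n)$ count the customers initially in service who remain at time $t$. Let $Y_t(n)$ count all the other customers who have entered the system by time $t$, so that

$$
Y_t(n)=(Q_{0-}(n)-c_n)^++\sum_{i=1}^{N_t}B_i(n).
$$

Their storage counterparts are

$$
r_t=(\psi_{0-}\wedge c)\bar G_0(t),\qquad y_t=(\psi_{0-}-c)^++\sum_{i=1}^{N_t}M_i.
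$$

Finally, set $\rho=\int e^{-s}\,\mathrm dG(s)$. Because durations are positive, $\rho<1$.

**Proposition 1.** *Fix any values of the epochs, batch sizes, jumps $M_i$, durations, and remaining durations. Then (1) has a unique locally bounded Borel solution, and for every $n$ and $T$,*

$$
\Big\|\frac{Q(n)}n-\psi\Big\|_T\le\frac{e^T}{1-\rho}\left(\Big\|\frac{R(n)}n-r\Big\|_T+2\Big\|\frac{Y(n)}n-y\Big\|_T+\Big|\frac{c_n}n-c\Big|+\frac{3\sqrt{KD}}{n}\right), \tag{2}
$$

*where $K=Y_T(n)$ and $D$ is the discrepancy of $S_1,\dots,S_K$.*

The four terms measure the errors in the initial services, the arrivals, the staffing, and the later services. Each vanishes under a natural coupling, and this gives the main result.

**Theorem 1.** *Under the assumptions of Section 3, the queues and the storage process can be constructed on one probability space so that, almost surely, $\|Q(n)/n-\psi\|_T\to0$ for every $T<\infty$. In particular, as $n\to\infty$,*

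$$
\frac{Q_t(n)}{n}\Rightarrow\psi_t\qquad\text{for every }t\ge0.
$$

The last assertion is DHP's Theorem 2. For staffing, it gives $\mathrm P(Q_t(n)\ge c_n)\to\mathrm P(\psi_t\ge c)$ whenever $\mathrm P(\psi_t=c)=0$. Their infinite server limit (their Theorem 1) follows from the same proof: take $c_n=c=\infty$ and delete the positive parts and the term $|c_n/n-c|$.

Because (2) assumes no independence, it also covers dependent services.

**Corollary 1.** *Suppose that the initially waiting customers ($i=0$) and each batch $i\ge1$ take their durations, in order of service, from the start of a stationary ergodic sequence $(S_{i,j})_{j\ge1}$ with marginal $G$. Suppose that this array does not depend on $n$ and is independent of the other primitives. Then Theorem 1 holds with the same limit.*

For example, DHP's final appendix simulates batches in which each duration repeats the previous one with probability $\varrho$ and is otherwise drawn afresh. This stationary Markov chain has $k$-step kernel $\varrho^k\delta_x+(1-\varrho^k)G$, so it is ergodic when $\varrho<1$. For every fixed $\varrho<1$, this dependence therefore disappears in the limit.

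## 5. Large Batches at Large Rates: Two Test Functions

We now turn to the steady state. Batches of constant size $n$ arrive in a Poisson process of rate $\lambda$ to $C$ exponential servers, each of rate $\mu$. Put

$$
a=\frac{\lambda n}{\mu},\qquad \sigma^2=\frac{a(n+1)}2,\qquad \beta=\frac{C-a}{\sigma},\qquad \alpha(\beta)=\frac{1}{1+\beta\,\Phi(\beta)/\phi(\beta)},
$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. When $a<C$ the queue is stable, and we let $Q$ have its stationary distribution.

One batch moves the queue by $n/\sigma\le\sqrt{2\mu/\lambda}$ in units of $\sigma$. A diffusion formula should therefore be accurate when batches are frequent, however large they are.

**Theorem 2.** *In every $M^n/M/C$ queue with $a<C$,*

$$
\big|\mathrm P(Q\ge C)-\alpha(\beta)\big|\le\Big(\beta+\frac1\beta\Big)\sqrt{\frac{2\mu}{\lambda}}. \tag{3}
$$

DHP's Theorem 4 follows by substitution.

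**Corollary 2.** *Fix $\nu\in(0,1)$ and $\lambda_0,n_0,\mu,\delta>0$. Let $\lambda=\lambda_0m^{1-\nu}$, $n=\lceil n_0m^\nu\rceil$, and $C=\lceil\lambda n/\mu+\delta m^{(1+\nu)/2}\rceil$. Then, as $m\to\infty$,*

$$
\mathrm P(Q\ge C)\longrightarrow
\frac{\frac{n_0}{2\delta}\sqrt{\frac{\lambda_0}{\mu\pi}}\,e^{-\mu\delta^2/(\lambda_0n_0^2)}}
{\Phi\Big(\frac{\delta}{n_0}\sqrt{\frac{2\mu}{\lambda_0}}\Big)+\frac{n_0}{2\delta}\sqrt{\frac{\lambda_0}{\mu\pi}}\,e^{-\mu\delta^2/(\lambda_0n_0^2)}}. \tag{4}
$$

For given $\beta$, the bound (3) improves with the rate of batches and does not depend on their size. This agrees with DHP's finding that Gaussian staffing rules fail when only the batch size grows.

## 6. Discussion and Conclusion

The large batch limit comes from two properties of the queue. Service begins in order, so empirical distribution functions control the departure count. Service also takes positive time, so the feedback from departures to new starts is a contraction. The individual waiting times never have to be analyzed.

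The bound (2) is designed for a short proof, and we do not claim that it is sharp. Its constant grows with the horizon, so it does not give steady-state convergence for general service distributions. It also does not settle forms of dependence for which $D$ stays of order $n$, such as a fixed fraction of each batch sharing one random duration.

## Appendix

Appendix A proves the large batch limit, Appendix B proves the batch-and-rate limit, and Appendix C treats dependent durations.

## A. Proofs for the Large Batch Regime

### A.1. Proof of Lemma 1

Let $L$ be a positive integer. Partition $[0,1]$ into $L$ intervals of length $1/L$, and group the indices $k$ according to the interval containing $G(u_k)$. By monotonicity, each nonempty group is a set of consecutive indices $J=\{i,\dots,j\}$. For $k\in J$ we have $u_j\le u_k\le u_i$ and $G(u_i)-G(u_j)\le1/L$, so

$$
\mathbf 1\{S_k\le u_j\}-G(u_j)-\tfrac1L\ \le\ \mathbf 1\{S_k\le u_k\}-G(u_k)\ \le\ \mathbf 1\{S_k\le u_i\}-G(u_i)+\tfrac1L .
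$$

The sum of the middle terms over $J$ is thus at most $D+|J|/L$ in absolute value. Adding over the groups gives the bound $LD+K/L$.

If $D=0$, let $L\to\infty$. Otherwise take $L=\lceil\sqrt{K/D}\,\rceil$. The bound is then at most $2\sqrt{KD}+D\le3\sqrt{KD}$, since $D\le K$. ∎

### A.2. Proof of Proposition 1

Suppress the argument $n$, and write $(f*G)(t)=\int_{[0,t]}f(t-s)\,\mathrm dG(s)$. By the definition of $y$,

$$
y_t-(y*G)(t)=(\psi_{0-}-c)^+\bar G(t)+\sum_{i=1}^{N_t}M_i\bar G(t-A_i).
$$

Hence (1) says that $\psi=\Gamma\psi$, where

$$
\Gamma f=r+y-\big(y-(f-c)^+\big)*G .
$$

The bounded Borel functions on $[0,T]$ are complete in the norm $\|f\|_*=\sup_{t\le T}e^{-t}|f(t)|$, and $\Gamma$ maps this space into itself. It is a contraction, because

$$
e^{-t}|\Gamma f(t)-\Gamma g(t)|\le\int_{[0,t]}e^{-(t-s)}|f(t-s)-g(t-s)|\,e^{-s}\,\mathrm dG(s)\le\rho\|f-g\|_* .
$$

By Banach's fixed point theorem, (1) has a unique bounded Borel solution on each $[0,T]$. By uniqueness, these solutions agree as $T$ varies.

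Now count customers. For $t\le T$,

$$
Q_t=R_t+Y_t-\sum_{k=1}^{K}\mathbf 1\{S_k\le t-\tau_k\}. \tag{5}
$$

Since $0\le\tau_1\le\cdots\le\tau_K$, Lemma 1 shows that the sum in (5) is within $3\sqrt{KD}$ of

$$
\sum_{k=1}^KG(t-\tau_k)=\int_{[0,t]}\#\{k:\tau_k\le t-s\}\,\mathrm dG(s)=\Big(\big(Y-(Q-c_n)^+\big)*G\Big)(t). \tag{6}
$$

The last equality holds because the customers who have started service are those who have arrived and are not waiting.

Divide by $n$, put $q=Q/n$, and compare with the definition of $\Gamma q$ term by term. Since $\|f*G\|_T\le\|f\|_T$, we get $\|q-\Gamma q\|_T\le\eta$, where $\eta$ is the quantity in parentheses in (2). Therefore

$$
\|q-\psi\|_*\le\|q-\Gamma q\|_*+\|\Gamma q-\Gamma\psi\|_*\le\eta+\rho\|q-\psi\|_* .
$$

Both $q$ and $\psi$ are bounded on $[0,T]$, so we may rearrange. Then $\|\cdot\|_T\le e^T\|\cdot\|_*$ gives (2). ∎

### A.3. Proof of Theorem 1

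Take four mutually independent objects: the arrival epochs, an i.i.d. sequence $S_1,S_2,\dots$ with law $G$, an i.i.d. sequence of remaining durations, and i.i.d. uniform variables $U_1,U_2,\dots$ on $(0,1)$.

Define $B_i(n)/n$ and $M_i$ by evaluating their quantile functions at $U_i$. Convergence in distribution implies convergence of quantile functions outside a countable set, so almost surely $B_i(n)/n\to M_i$ for all $i$.

In every system, give the customers initially in service the first $Q_{0-}(n)\wedge c_n$ remaining durations, and give $S_k$ to the $k$th of the other customers. Given the arrivals, this only relabels i.i.d. durations, so each queue has the correct law. So does $\psi$, because $\psi_t=\lim_{j}(\Gamma^j0)(t)$ is a measurable function of the epochs and jumps.

Fix $T$. Since $N_T<\infty$, we have $\|Y(n)/n-y\|_T\to0$ almost surely, and in particular $K=Y_T(n)=O(n)$. The Glivenko–Cantelli theorem states that, almost surely,

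$$
d_j:=\sup_x\Big|\sum_{k=1}^j\big(\mathbf 1\{S_k\le x\}-G(x)\big)\Big|=o(j).
$$

A sum over consecutive indices is the difference of two initial sums, so $D\le2\max_{j\le K}d_j=o(n)$. Hence $\sqrt{KD}/n\to0$.

The same theorem, applied to the remaining durations, gives $\|R(n)-(Q_{0-}(n)\wedge c_n)\bar G_0\|_T=o(n)$. Hence $\|R(n)/n-r\|_T\to0$.

Every term on the right of (2) thus tends to zero almost surely. Letting $T$ range over the positive integers completes the proof. ∎

## B. Proofs for the Batch-and-Rate Regime

### B.1. Proof of Theorem 2

Let $\pi_k=\mathrm P(Q=k)$. Balancing the stationary flow between $\{0,\dots,k-1\}$ and its complement gives $\mu(k\wedge C)\pi_k=\lambda\sum_{i=1}^n\pi_{k-i}$. Equivalently,

$$
(k\wedge C)\,\pi_k=a\,\mathrm P(Q+U=k),\qquad k\ge0,
$$

where $U$ is uniform on $\{1,\dots,n\}$ and independent of $Q$.

Let $h$ be bounded, Lipschitz, and piecewise continuously differentiable. Multiply by $h(k)$, sum over $k$, and subtract $a\,\mathrm E[h(Q)]$ to obtain

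$$
\mathrm E\big[((Q\wedge C)-a)h(Q)\big]=a\,\mathrm E[h(Q+U)-h(Q)]=a\int_0^n\mathrm E[h'(Q+v)]\,\mathrm P(U>v)\,\mathrm dv .
$$

Since $a\,\mathrm E[U]=\sigma^2$, the right side equals $\sigma^2\,\mathrm E[h'(Q+V)]$, where $V$ is independent of $Q$ and has density $\mathrm P(U>v)/\mathrm E[U]$ on $[0,n]$.

Put $X=(Q-a)/\sigma$, $X^*=X+V/\sigma$, and $\varepsilon=n/\sigma\le\sqrt{2\mu/\lambda}$. Then $X^*$ has a density, $0\le X^*-X\le\varepsilon$, and for every $f$ in the same class as $h$,

$$
\mathrm E[(X\wedge\beta)f(X)]=\mathrm E[f'(X^*)]. \tag{7}
$$

First take $f(x)=(x-\beta)^+\wedge\varepsilon$. Then (7) gives $\mathrm P(\beta\le X^*\le\beta+\varepsilon)\le\beta\varepsilon$, and therefore

$$
0\le\mathrm P(X^*\ge\beta)-\mathrm P(X\ge\beta)\le\beta\varepsilon. \tag{8}
$$

Next let $H(x)=\Phi(x)/\phi(x)=\int_0^\infty e^{xu-u^2/2}\,\mathrm du$. The functions $H$, $H'$, and $H''$ are positive and increasing. They satisfy $H'=1+xH$ and $H''=H+xH'$. Taking $f(x)=H(x\wedge\beta)$ in (7) gives

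$$
\mathrm E[H'(X\wedge\beta)]-1=\mathrm E\big[H'(X^*)\mathbf 1\{X^*<\beta\}\big]=\mathrm E[H'(X^*\wedge\beta)]-H'(\beta)\,\mathrm P(X^*\ge\beta).
$$

Now $0\le H'(X^*\wedge\beta)-H'(X\wedge\beta)\le\varepsilon H''(\beta)$ and $H'(\beta)=1/\alpha(\beta)$. Hence

$$
0\le\mathrm P(X^*\ge\beta)-\alpha(\beta)\le\varepsilon\,\frac{H''(\beta)}{H'(\beta)}=\varepsilon\Big(\beta+\frac{H(\beta)}{1+\beta H(\beta)}\Big)\le\varepsilon\Big(\beta+\frac1\beta\Big). \tag{9}
$$

Since $\{X\ge\beta\}=\{Q\ge C\}$, the difference of the quantities bounded in (9) and (8) is $\mathrm P(Q\ge C)-\alpha(\beta)$. This proves (3). ∎

### B.2. Proof of Corollary 2

Here $\lambda\to\infty$, $\sigma^2\sim\lambda_0n_0^2m^{1+\nu}/(2\mu)$, and $C-a\sim\delta m^{(1+\nu)/2}$. Thus $\beta\to\beta_0=(\delta/n_0)\sqrt{2\mu/\lambda_0}>0$, and the right side of (3) tends to zero. By continuity, the exceedance probability converges to

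$$
\alpha(\beta_0)=\frac{\phi(\beta_0)/\beta_0}{\Phi(\beta_0)+\phi(\beta_0)/\beta_0},
$$

which is the expression in (4). ∎

## C. Proof of Corollary 1

Use the coupling of Appendix A.3, with the array $(S_{i,j})$ supplying the durations. The Glivenko–Cantelli theorem holds for each row of this array. Indeed, its usual proof needs only the convergence of the averages of $\mathbf 1\{S_{i,j}\le x\}$ and $\mathbf 1\{S_{i,j}<x\}$ for countably many $x$, and Birkhoff's ergodic theorem provides this.

By time $T$ at most $N_T+1$ rows are in use, and each supplies $O(n)$ durations. As in Appendix A.3, the durations supplied by each row have discrepancy $o(n)$. A set of consecutive customers meets each row in a set of consecutive indices, so $D$ is at most the sum of these finitely many discrepancies. Hence $D=o(n)$, and the rest of the proof of Theorem 1 applies unchanged. ∎
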